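# THE MODIFIED EXTRAGRADIENT METHOD WITHOUT A COMMON SOLUTION: A SHARP THRESHOLD AND UNIVERSAL DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified extragradient method of Ceng and Huang alternates an extragradient step for a monotone $k$-Lipschitz mapping $A$ with a Mann step for a strict pseudo-contraction $S$. We study it, with constant parameters, when no common solution is assumed. Suppose there is no constraint, $A$ is $\mu$-strongly monotone with $\mu\ge0$, and the step size is $\sigma/k$ with $0<\sigma<1$. Then the method converges for all data if and only if $\mu/k\ge\sigma(3+\sigma^2)/(2+2\sigma^2)$. Otherwise it is universal in every even dimension: each smooth orientation-preserving embedding of a ball into itself is, after rescaling, exactly a return map of the method for a dense set of data. Moreover, for an open dense set of data, the method diverges from an open set of starting points. With constraints, no step size is safe unless $\mu=k$: universality occurs, for suitable $S$, already for a fixed convex quadratic on an orthant. In sufficiently high dimension it persists when the extragradient step is replaced by any explicit one-step method that is invariant under rigid motions and satisfies a mild regularity condition.

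*Key words and phrases:* Variational inequality, Strict pseudo-contraction, Extragradient method, Inconsistent problem, Universal dynamics.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection onto $C$.

**Definition 1.1.** Let $k>0$, $0\le\mu\le k$ and $0\le\kappa<1$.

(i) A mapping $A:C\to H$ is of *class* $(\mu,k)$ if, for all $x,y\in C$,
$$\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2,\qquad \|Ax-Ay\|\le k\|x-y\|.$$

(ii) A mapping $S:C\to C$ is a *$\kappa$-strict pseudo-contraction* if, for all $x,y\in C$,
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2.$$

Class $(0,k)$ consists of all monotone $k$-Lipschitz mappings. We write $F(S)$ for the fixed point set of $S$, and $\Omega(A,C)$ for the set of $u\in C$ such that $\langle Au,v-u\rangle\ge0$ for all $v\in C$.

Following Korpelevich [11] and Nadezhkina and Takahashi [13], Ceng and Huang [3] proposed a method for finding a point of $F(S)\cap\Omega(A,C)$. With constant parameters $\lambda\in(0,1/k)$ and $\alpha\in(\kappa,1)$, it reads
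$$
\begin{cases}
x_0\in C,\\
y_n=P_C(x_n-\lambda Ax_n),\\
t_n=P_C(x_n-\lambda Ay_n),\\
x_{n+1}=\alpha t_n+(1-\alpha)St_n.
\end{cases}\tag{1}
$$
We denote by $E$ the extragradient map $x_n\mapsto t_n$, and put $T=\alpha I+(1-\alpha)S$ and $G=TE$.

**Theorem 1.2** (Ceng and Huang [3]). *Let $A$ be of class $(0,k)$ and let $S$ be a $\kappa$-strict pseudo-contraction. If $F(S)\cap\Omega(A,C)\neq\emptyset$, then $\{x_n\}$ converges weakly to a point of this set.*

The last hypothesis is overdetermined, and an arbitrarily small change of the data can destroy it. For classical alternating methods this does little harm. Cyclic projections onto closed convex sets, one of them bounded, converge weakly to a cycle [5, 9]. More generally, the iterates of a composition of averaged mappings converge weakly whenever it has a fixed point [1]. It is natural to expect the same of (1), at least for small steps or strongly monotone $A$.

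The classical proof does not apply, since Gorbunov, Loizou and Gidel [8] showed that $E$ need not be nonexpansive. Related losses of contractivity are known for Runge–Kutta methods [2, 16], and stochastic extragradient methods can diverge [4, 20]. To our knowledge, these results determine neither when (1) converges nor what it does otherwise. To describe the alternative to convergence we use the following notion, in the spirit of Turaev's universal maps [19].

**Definition 1.3.** Let $d\ge2$ be even and let $\mathbb B^d$ be the closed unit ball of $\mathbb R^d$. Let $\mathcal E_d$ be the set of smooth orientation-preserving embeddings of $\mathbb B^d$ into itself. A self-mapping $G$ of a subset of $\mathbb R^N$, $N\ge d$, *realizes* $f\in\mathcal E_d$ if there are an integer $q\ge2$, a number $\omega\in(-1,1)$ and an affine bijection $\Phi:\mathbb R^d\times\mathbb R^{N-d}\to\mathbb R^N$ such that:

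(i) $P=\Phi(\mathbb B^d\times\mathbb B^{N-d})$ lies in the domain of $G$, and the sets $P,G(P),\dots,G^{q-1}(P)$ are pairwise disjoint;

(ii) $G^q\Phi(\xi,\xi')=\Phi(f(\xi),\omega\xi')$ on $\mathbb B^d\times\mathbb B^{N-d}$.

Thus the method reproduces the dynamics of $f$ exactly, on a set with nonempty interior. No orbit starting in $P$ converges. By Theorem 1.2, such data have no common solution.

Put $\sigma=\lambda k$ and
$$\Theta(\sigma)=\frac{\sigma(3+\sigma^2)}{2(1+\sigma^2)}.$$
This function increases from $0$ to $1$ on $[0,1]$. We prove three theorems.

- For $C=H$, the method converges for all $A$ of class $(\mu,k)$ and all $S$ exactly when $\mu/k\ge\Theta(\sigma)$. Otherwise every $f\in\mathcal E_d$ is realized by a dense set of data on $\mathbb R^d$ (Theorem 3.3). For merely monotone $A$, the second case holds at every step size.
- If arbitrary constraint sets are allowed, convergence is guaranteed only when $\mu=k$ (Theorem 3.4).
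- In the unconstrained case, no regular explicit one-step method can replace $E$ and avoid universality in high dimension (Theorem 3.6).

For small $\mu/k$, the unconstrained safe range is approximately $\lambda\le2\mu/(3k^2)$. This is one third of the range $\lambda<2\mu/k^2$ in which the plain forward step $I-\lambda A$ is always a contraction.

All results concern constant parameters. The set $P$ may be very small and the period $q$ very large; we give no estimates for them.

## 2. PRELIMINARIES

We write $B(p,r)$ for a closed ball and put $m=\lambda\mu$. A mapping is *averaged* if it has the form $\beta I+(1-\beta)R$ with $0<\beta<1$ and $R$ nonexpansive. We use three facts from [1]:

- Compositions of averaged mappings are averaged.
- A nonexpansive self-mapping of a nonempty bounded closed convex set has a fixed point.
- The iterates of an averaged self-mapping of $C$ with a fixed point converge weakly to a fixed point.

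Expanding squares shows that $S$ is a $\kappa$-strict pseudo-contraction if and only if $\tilde S=\kappa I+(1-\kappa)S$ is nonexpansive. Moreover, $F(\tilde S)=F(S)$ and
$$T=\tilde\alpha I+(1-\tilde\alpha)\tilde S,\qquad \tilde\alpha=\frac{\alpha-\kappa}{1-\kappa}\in(0,1).\tag{2}$$
In particular, $T$ is averaged.

**Lemma 2.1.** *If $\mu>0$, then $G$ maps some nonempty bounded closed convex subset of $C$ into itself.*

*Proof.* Since $\mu>0$, there is $u\in\Omega(A,C)$. Let $y=P_C(x-\lambda Ax)$. Retaining the strong monotonicity term in the derivation of [3, (7)] gives
$$\|Ex-u\|^2\le\|x-u\|^2-(1-\sigma^2)\|x-y\|^2-2m\|y-u\|^2.$$
Since $\|x-u\|^2\le2\|x-y\|^2+2\|y-u\|^2$, we get $\|Ex-u\|\le c\|x-u\|$ for a constant $c<1$. Hence $\|Gx-u\|\le c\|x-u\|+\|Tu-u\|$. So $C\cap B(u,r)$ is invariant for large $r$. ∎

The next lemma is a Lipschitz version of the local perturbations used by Franks [7].

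**Lemma 2.2.** *Let $F_0,F_1:\mathbb R^N\to\mathbb R^N$ be $K$-Lipschitz with $F_0p=F_1p$. Let $\varepsilon,r_1>0$ and $r_0=r_1e^{-2K/\varepsilon}$. There is $\chi:\mathbb R^N\to[0,1]$, equal to $1$ on $B(p,r_0)$ and to $0$ outside $B(p,r_1)$, such that $F=(1-\chi)F_0+\chi F_1$ has these properties:*

(i) *$\|Fx-F_0x\|\le2Kr_1$ for all $x$;*

(ii) *$Fx-Fx'$ is within $\varepsilon\|x-x'\|$ of a convex combination of $F_0x-F_0x'$ and $F_1x-F_1x'$.*

*Thus a common Lipschitz constant, or a common modulus of strong monotonicity, worsens by at most $\varepsilon$.*

*Proof.* Let $\chi(x)$ be $\frac{\varepsilon}{2K}\log(r_1/\|x-p\|)$ truncated to $[0,1]$. Since $\|F_1x-F_0x\|\le2K\|x-p\|$, (i) holds. If $\|x'-p\|\le\|x-p\|$, write
$$Fx-Fx'=(1-\chi(x))(F_0x-F_0x')+\chi(x)(F_1x-F_1x')+(\chi(x)-\chi(x'))(F_1x'-F_0x').$$
The last term vanishes if $x'=p$. Otherwise $|\chi(x)-\chi(x')|\le\varepsilon\|x-x'\|/(2K\|x'-p\|)$, so its norm is at most $\varepsilon\|x-x'\|$. ∎

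We identify $\mathbb R^d$ with $\mathbb C^{d/2}$. The following lemma spreads a diffeomorphism along a long periodic orbit, a familiar device in smooth dynamics (compare [19]).

**Lemma 2.3.** *Let $f\in\mathcal E_d$, let $U_0\in\mathbb C$ with $|U_0|=1$, and let $h>0$. There are $q\ge2$, $c\in\mathbb R^d$, $r>0$ and a smooth $\Gamma:\mathbb R^d\to\mathbb R^d$ such that:*

(i) *$\Gamma0=0$ and $\Gamma-U_0I$ is $h$-Lipschitz;*

(ii) *the sets $\Gamma^j(c+r\mathbb B^d)$, $0\le j<q$, are pairwise disjoint and lie in $B(0,2)$;*

(iii) *$\Gamma^q(c+r\xi)=c+rf(\xi)$ for $\xi\in\mathbb B^d$.*

*Proof.* By the disc theorem [10, Chapter 8, Theorem 3.1], $f$ is the restriction of the time-one map of a smooth time-dependent vector field with compact support. Suppose the field is $K$-Lipschitz and supported in the interior of $B(0,R)$, where $R\ge1$. Let $\varphi_j$ be its flow from time $(j-1)/q$ to time $j/q$. Then $f=\varphi_q\cdots\varphi_1$ on $\mathbb B^d$, and $\|D\varphi_j-I\|\le e^{K/q}-1$.

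Take a prime $q$ so large that $e^{K/q}-1\le h/2$ and some primitive $q$-th root of unity $U$ satisfies $|U-U_0|\le h/2$. Fix a unit vector $c$. Choose $r<1/R$ so small that the balls $B(U^jc,rR)$, $0\le j<q$, are disjoint. On the $j$-th ball define
$$\Gamma\big(U^j(c+r\xi)\big)=U^{j+1}\big(c+r\varphi_{j+1}(\xi)\big),$$
and put $\Gamma=UI$ elsewhere. This mapping is smooth, permutes the balls cyclically, and satisfies (i)–(iii). ∎

We now show that a Mann step can turn a suitable local expansion of $E$ into any prescribed dynamics.

**Lemma 2.4.** *Let $0<\alpha<1$. Let $E$ be any mapping that is $C^1$ near $x^*\in\mathbb R^N$, with invertible derivative $L$ at $x^*$. Put*
$$t^*=Ex^*,\qquad s^*=\frac{x^*-\alpha t^*}{1-\alpha}.$$
*Let $\mathbb R^N=V\oplus V'$, where $V$ is isometrically identified with $\mathbb C^{d/2}$. Let $W$ act on $V$ as a scalar $U_0$ with $|U_0|=1$, and on $V'$ as a scalar $\omega\in(-1,1)$. Suppose that*
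$$\|WL^{-1}-\alpha I\|<1-\alpha.\tag{3}$$
*Then for each $f\in\mathcal E_d$ there is $\gamma<1$ with the following property. For every sufficiently small $\rho>0$ there is a $\gamma$-Lipschitz mapping $S_1:\mathbb R^N\to B(s^*,\rho)$, with $S_1t^*=s^*$, such that $(\alpha I+(1-\alpha)S)E$ realizes $f$ whenever $S=S_1$ on $B(t^*,\rho)$.*

*Proof.* Let $\pi$ be the projection onto $V$ along $V'$. Given $h>0$, take $\Gamma,c,r$ from Lemma 2.3. For $\tau>0$ put
$$G_\tau(x^*+v+v')=x^*+\tau\Gamma(v/\tau)+\omega v',\qquad v\in V,\ v'\in V'.$$
Then $G_\tau-W$ is $h\|\pi\|$-Lipschitz. For small $\rho$, the local inverse $E^{-1}$ is defined on $B(t^*,\rho)$, and $E^{-1}-L^{-1}$ is $h$-Lipschitz there. On this ball define
$$S_1=\frac{G_\tau E^{-1}-\alpha I}{1-\alpha}.$$
The mapping $G_\tau E^{-1}-WL^{-1}$ has Lipschitz constant at most $h\|\pi\|(\|L^{-1}\|+h)+h\|W\|$. By (3), we can fix $h$ so that $S_1$ is $\gamma$-Lipschitz, with $\gamma<1$ independent of $\rho$ and $\tau$. Clearly $S_1t^*=s^*$. Extend $S_1$ to $\mathbb R^N$ by composing it with the projection onto $B(t^*,\rho)$.

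For small $\tau$, the set $\{x^*+v+v':\|v\|\le2\tau,\ \|v'\|\le\tau\}$ lies in $E^{-1}(B(t^*,\rho))$. On this set $(\alpha I+(1-\alpha)S)E=G_\tau$. Identify $V'$ isometrically with $\mathbb R^{N-d}$ and take $\Phi(\xi,\xi')=x^*+\tau(c+r\xi)+\tau\xi'$. Lemma 2.3 gives both conditions of Definition 1.3, with transverse factor $\omega^q$. ∎

## 3. CONVERGENCE AND UNIVERSALITY THEOREMS

We begin with two lemmas for the unconstrained case. Put
$$\mathcal K=\{z\in\mathbb C:\operatorname{Re}z\ge m,\ |z|\le\sigma\},\qquad \theta=\arccos(\mu/k),\qquad w=\sigma e^{i\theta}.$$
The corners of $\mathcal K$ are $w$ and $\bar w$. Define $\Lambda=|1-w(1-\bar w)|$. Then
$$\Lambda^2=1+3\sigma^2+\sigma^4-2m(1+\sigma^2)=1+2\sigma(1+\sigma^2)\big(\Theta(\sigma)-\mu/k\big).\tag{4}$$
The reduction to complex numbers below follows the idea of scaled relative graphs [15].

**Lemma 3.1.** *The maximum of $|1-z_1(1-z_0)|$ over $(z_0,z_1)\in\mathcal K^2$ is $\Lambda$. It is attained only at $(\bar w,w)$ and $(w,\bar w)$. If $C=H$ and $A$ is of class $(\mu,k)$, then $E$ is $\Lambda$-Lipschitz.*

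*Proof.* Let $(z_0,z_1)$ be a maximizer. Then $z_1$ is a point of $\mathcal K$ farthest from $(1-z_0)^{-1}$, so it lies on the arc $\{\sigma e^{i\phi}:|\phi|\le\theta\}$. Since $(1-z_0)^{-1}$ has positive real part, $z_1$ is an end point of this arc. After conjugation, $z_1=w$.

By strict convexity, $z_0=\sigma e^{i\phi}$ with $|\phi|\le\theta$. We have
$$|1-w+wz_0|^2=|1-w|^2+\sigma^4+2\sigma^2\big(\cos(\theta+\phi)-\sigma\cos\phi\big),$$
which is maximal only at $\phi=-\theta$. This proves the first two assertions.

For the last one we may assume $\dim H\ge2$, by adding a coordinate on which $A$ acts as multiplication by $k$. Let $x\ne x'$, $y=x-\lambda Ax$ and $y'=x'-\lambda Ax'$. Put
$$e=\frac{x-x'}{\|x-x'\|},\quad a=\frac{\lambda(Ax-Ax')}{\|x-x'\|},\quad g=e-a,\quad b=\frac{\lambda(Ay-Ay')}{\|x-x'\|}.$$
Then $\|Ex-Ex'\|=\|e-b\|\,\|x-x'\|$. Also $g\neq0$, $\langle b,g\rangle\ge m\|g\|^2$ and $\|b\|\le\sigma\|g\|$.

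Identify a plane $\Pi$ containing $e$ and $a$ with $\mathbb C$, so that $e=1$. Then $a=z_0\in\mathcal K$. Let $e^\perp$ and $b^\perp$ be the components of $e$ and $b$ orthogonal to $g$. Replace $b^\perp$ by a vector of the same length that lies in $\Pi$, is orthogonal to $g$, and has nonpositive inner product with $e^\perp$. This turns $b$ into $z_1g$ with $z_1\in\mathcal K$. A direct expansion gives
$$|1-z_1(1-z_0)|^2-\|e-b\|^2=2\big(\|e^\perp\|\|b^\perp\|+\langle e^\perp,b^\perp\rangle\big)\ge0.$$
Hence $\|e-b\|\le\Lambda$. For later use we record that the same expansion gives
$$\|e^\perp\|\,\|b-z_1g\|^2=\|b^\perp\|\big(|1-z_1(1-z_0)|^2-\|e-b\|^2\big),\qquad \|e^\perp\|=\frac{|\operatorname{Im}z_0|}{|1-z_0|}.\tag{5}$$
∎

The critical case $\Lambda=1$ needs a rigidity property, which is related to Kovalev's work on $\delta$-monotone mappings [12].

**Lemma 3.2.** *Let $0<m<\sigma$. Suppose all difference quotients $(F(z)-F(z'))/(z-z')$ of $F:\mathbb C\to\mathbb C$ lie in $\mathcal K$. If one of them equals $w$, then $F(z)-wz$ is constant. The same holds for $\bar w$.*

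*Proof.* Each $z\in\mathcal K$ satisfies $\operatorname{Re}(z-w)\ge0$ and $\operatorname{Re}((z-w)\bar w)\le0$. So $\mathcal K-w$ lies in a closed angle of opening $\theta<\pi/2$.

Put $F_1(z)=F(z)-wz$, and suppose $F_1(z_1)=F_1(z_2)=c$ with $z_1\ne z_2$. If $F_1(z)\ne c$, then both $(F_1(z)-c)/(z-z_1)$ and $(F_1(z)-c)/(z-z_2)$ lie in that angle. Hence the angle between $z-z_1$ and $z-z_2$ is less than $\pi/2$. It follows that the level set $\{F_1=c\}$ contains, with any two of its points, the closed disc having them as a diameter.

Suppose the level set contains a disc of radius $r$. Applying this property to chords of length $\sqrt2\,r$ gives the concentric circle of radius $\sqrt2\,r$, and hence the disc that it bounds. By iteration the level set is $\mathbb C$. The case of $\bar w$ follows by conjugation. ∎

Let $\mathcal P_d$ be the set of pairs $(A,S)$ on $C=\mathbb R^d$, with $A$ of class $(\mu,k)$ and $S$ a $\kappa$-strict pseudo-contraction. We give it the topology of uniform convergence on bounded sets.

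**Theorem 3.3.** *Let $0\le\mu\le k$, $0\le\kappa<\alpha<1$ and $\sigma=\lambda k\in(0,1)$. Consider (1) with $C=H$.*

(i) *Suppose $\mu/k\ge\Theta(\sigma)$. For every $H$, every $A$ of class $(\mu,k)$ and every $\kappa$-strict pseudo-contraction $S$, the mapping $G$ has a unique fixed point $x^*$, and $x_n\to x^*$ strongly for every $x_0$. If the inequality is strict, then $\|x_n-x^*\|\le\Lambda^n\|x_0-x^*\|$ with $\Lambda<1$.*

(ii) *Suppose $\mu/k<\Theta(\sigma)$, and let $f\in\mathcal E_d$. Then the pairs for which $\Omega(A,\mathbb R^d)$ and $F(S)$ are singletons and $G$ realizes $f$ are dense in $\mathcal P_d$.*

(iii) *Suppose $\mu/k<\Theta(\sigma)$. Then there is $(A,S)\in\mathcal P_2$, with $A$ strongly monotone and $S$ an affine contraction, for which $\{x_n\}$ converges from exactly one starting point.*

*Proof.* The argument has five steps.

**Step 1. Convergence when $\mu/k>\Theta(\sigma)$.** By (4), $\Lambda<1$. By (2) and Lemma 3.1, $G$ is $\Lambda$-Lipschitz, so the contraction principle applies.

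**Step 2. Convergence when $\mu/k=\Theta(\sigma)$.** Now $\Lambda=1$ and $0<m<\sigma$. As before we may assume $\dim H\geq2$. The mapping $G$ is nonexpansive, so by Lemma 2.1 it has a fixed point $x^*$. Put $y^*=x^*-\lambda Ax^*$. The numbers $\rho_n=\|x_n-x^*\|$ decrease to a limit $\rho$. Suppose that $\rho>0$.

Apply the construction of Lemma 3.1 to the pair $(x_n,x^*)$. It gives a plane $\Pi_n$, vectors $e_n,g_n,b_n$ and numbers $z_{0n},z_{1n}$ with
$$\frac{\rho_{n+1}}{\rho_n}\le\|e_n-b_n\|\le|1-z_{1n}(1-z_{0n})|\le1.$$
Both middle terms tend to $1$. After passing to a subsequence and choosing the orientations of the planes, we have $(z_{0n},z_{1n})\to(\bar w,w)$. Since $w$ is not real, (5) gives $\|b_n-z_{1n}g_n\|\to0$.

For $z\in\Pi_n=\mathbb C$ define
$$F_n(z)=\lambda P_{\Pi_n}\big(A(x^*+z)-Ax^*\big),\qquad \tilde F_n(z)=\lambda P_{\Pi_n}\big(A(y^*+z)-Ay^*\big).$$
These mappings vanish at $0$, their difference quotients lie in $\mathcal K$, and
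$$|F_n(z)-\tilde F_n(z)|\le2\sigma\|x^*-y^*\|\quad\text{for all }z.\tag{6}$$
By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to mappings $F,\tilde F$ with the same three properties.

We have $F_n(\rho_n)=z_{0n}\rho_n$ and $\tilde F_n(\rho_ng_n)=\rho_nP_{\Pi_n}b_n$. In the limit,
$$F(\rho)=\bar w\rho,\qquad \tilde F\big((1-\bar w)\rho\big)=w(1-\bar w)\rho.$$
Lemma 3.2 forces $F(z)=\bar wz$ and $\tilde F(z)=wz$ for all $z$. Their difference is unbounded, contradicting (6). Hence $\rho=0$. Every orbit therefore converges to $x^*$, which proves (i).

**Step 3. Preparation for (ii).** From now on $\Lambda>1$, so $\mu<k$. By (2), it suffices to prove (ii) for $\kappa=0$ and arbitrary $\alpha\in(0,1)$.

Let $(A_0,S_0)\in\mathcal P_d$ and fix $k_0\in(\mu,k)$. For small $\varepsilon>0$, replace $A_0$ by $(1-\varepsilon)A_0+\varepsilon k_0I$ and $S_0$ by $(1-\varepsilon)S_0$. Then $A_0$ is of class $(\mu',k')$ with $\mu<\mu'\le k'<k$, and $S_0$ is a contraction. By adding a small constant vector to $S_0$, we may also assume that $S_0$ does not fix the unique zero of $A_0$.

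By Lemma 2.1 and Brouwer's theorem, the iteration map of $(A_0,S_0)$ has a fixed point $x^*$. If $A_0x^*=0$, then $S_0x^*=x^*$, which we have excluded. Hence $y^*=x^*-\lambda A_0x^*$ differs from $x^*$. Put $t^*=x^*-\lambda A_0y^*$. Then $S_0t^*=(x^*-\alpha t^*)/(1-\alpha)$.

**Step 4. Proof of (ii).** On the connected set $(\operatorname{int}\mathcal K)^2$, the function $|1-z_1(1-z_0)|$ exceeds $1$ near $(\bar w,w)$. It is less than $1$ when $z_0=z_1$ is real. So there are $z_0,z_1\in\operatorname{int}\mathcal K$ such that
$$\zeta=1-z_1(1-z_0)\quad\text{satisfies}\quad1<|\zeta|<1/\alpha.$$

Apply Lemma 2.2 in two small disjoint balls about $x^*$ and $y^*$. We obtain a strongly monotone mapping $A$ of class $(\mu,k)$, as uniformly close to $A_0$ as we wish, with
$$\lambda Ax=\lambda A_0x^*+z_0(x-x^*)\ \text{ near }x^*,\qquad \lambda Ay=\lambda A_0y^*+z_1(y-y^*)\ \text{ near }y^*.$$
Its extragradient map is $Ex=t^*+\zeta(x-x^*)$ near $x^*$.

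Take $V=\mathbb R^d$ and $U_0=\zeta/|\zeta|$ in Lemma 2.4. Condition (3) holds because $\alpha<1/|\zeta|<1$. Let $\gamma$ be the resulting constant. In Lemma 2.2 take $K=1$, $p=t^*$, $\varepsilon<1-\max\{\gamma,\operatorname{Lip}S_0\}$ and a small $r_1$. Take $S_1$ from Lemma 2.4 with $\rho=r_0$, and glue it into $S_0$. The result is a contraction $S$ within $2r_1$ of $S_0$, and the iteration map of $(A,S)$ realizes $f$. This proves (ii).

**Step 5. Proof of (iii).** Work in $\mathbb C$. Choose $u\in\operatorname{int}\mathcal K$ so close to $w$ that $\zeta=1-u(1-\bar u)$ satisfies $|\zeta|>1$. Put
$$A_0x=\bar ux/\lambda,\qquad y^*=1-\bar u,\qquad t^*=1-\bar uy^*.$$
Use Lemma 2.2 to change the slope of $\lambda A_0$ to $u$ near $y^*$, inside a small ball $B(y^*,r_1)$ not containing $1$. The resulting $A$ is strongly monotone and of class $(\mu,k)$. For every $y$,
$$\lambda(Ay-Ay^*)=z(y)(y-y^*),\qquad z(y)\in[\bar u,u].$$

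Choose $\nu\in(\alpha,1)$ with $\nu|\zeta|>1$. Let $S$ be the affine contraction for which $Tt=1+\nu(t-t^*)$. For $x\notin B(y^*,r_1)$,
$$Gx-1=\nu\big(1-z(1-\bar u)\big)(x-1)\quad\text{for some }z\in[\bar u,u].\tag{7}$$
Near $1$ we have $z=u$, so $1$ is a repelling fixed point.

The factor in (7) is never $1$. Indeed, $z$ and $1-\bar u$ have positive real parts, so their product is not a negative real number.

The factor is never $0$ either. Otherwise $z=(1-\bar u)^{-1}$, which has real part greater than $1/2$ because $|u|<1$. Then $\operatorname{Re}u=\operatorname{Re}z>1/2$, so $|1-\bar u|<1$ and $|z|>1$. This is impossible.

On $B(y^*,r_1)$, the mapping $G$ is within $O(r_1)$ of the affine mapping given by (7) with $z=\bar u$. That mapping sends $y^*$ neither to $y^*$ nor to $1$. Thus, for small $r_1$, the point $1$ is the only fixed point of $G$ and is its own only preimage. A convergent orbit must tend to this repelling point, so it reaches it in finitely many steps. Therefore $x_0=1$. ∎

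In the presence of a constraint, the threshold moves to the degenerate value $\mu=k$.

**Theorem 3.4.** *Let $\lambda\in(0,1/k)$ and $0\le\kappa<\alpha<1$.*

(i) *If $A$ is of class $(k,k)$, then (1) converges weakly for every $C$, every $\kappa$-strict pseudo-contraction $S$ and every $x_0$.*

(ii) *Let $0\le\mu<k$, let $d\ge2$ be even, and let $C=\mathbb R_+^{2d}$. Let $A$ be the block diagonal matrix with $d$ blocks*
$$M=\frac12\begin{pmatrix}k+\mu&k-\mu\\k-\mu&k+\mu\end{pmatrix}.$$
*Then $A$ is of class $(\mu,k)$ and $\Omega(A,C)=\{0\}$. For every $f\in\mathcal E_d$ there is a contraction $S:C\to C$, depending on $\lambda$, $\alpha$ and $f$, such that $G$ realizes $f$.*

*Proof.* (i) Equality in the Cauchy–Schwarz inequality gives $Ax=k(x-p)$ for some $p\in H$. The mapping $Qx=P_C((1-\sigma)x+\sigma p)$ is firmly nonexpansive. Hence $x\mapsto x-\sigma(Qx-p)$ is averaged, and so are $E$ and $G$. Lemma 2.1 provides a fixed point, and weak convergence follows.

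(ii) The eigenvalues of $M$ are $\mu$ and $k$. Its entries are positive, so $\Omega(A,C)=\{0\}$. We work in one block. Put
$$a=1-\tfrac12\lambda(k+\mu),\quad b=\tfrac12\lambda(k-\mu),\quad \ell=(a,-b),\quad g=(1-a,b).$$
Then $0<b<a$ and $b\le1-a$. At $x^*=(1,b)$ we have
$$(I-\lambda M)x^*=\big(a-b^2,\ -b(1-a)\big),$$
whose first coordinate is positive and whose second is negative. Hence $y=(\langle x,\ell\rangle,0)$ for $x$ near $x^*$, and $x-\lambda My=x-\langle x,\ell\rangle g$.

At $x^*$ the latter point is $t^*=x^*-(a-b^2)g$. Its coordinates are positive, so the second projection is inactive. Thus, near $x^*$, $E$ is the linear mapping
$$Lx=x-\langle x,\ell\rangle g,\qquad \det L=1-a(1-a)+b^2\in(0,1).$$
The point $s^*=x^*+\frac{\alpha}{1-\alpha}(a-b^2)g$ also has positive coordinates.

For $\varepsilon>0$ let $v=(b,a+\varepsilon/b)$. Then $Lv=v+\varepsilon g$ and $\langle v,g\rangle=b+\varepsilon$. For small $\varepsilon$ it follows that
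$$\frac{\|v-\alpha Lv\|}{1-\alpha}=\Big\|v-\frac{\alpha\varepsilon}{1-\alpha}g\Big\|<\|v+\varepsilon g\|=\|Lv\|.$$
Define
$$Rx=\alpha x+\frac{\langle x,Lv\rangle}{\|Lv\|^2}(v-\alpha Lv).$$
Then $\|R-\alpha I\|<1-\alpha$ and $RLv=v$. In particular $\|R\|<1$, so the second eigenvalue $\omega=\det R\det L$ of $RL$ lies in $(-1,1)$. Let $v'$ be a corresponding eigenvector.

Now repeat these choices in all $d$ blocks. Take $V=(\mathbb Rv)^d$, $V'=(\mathbb Rv')^d$, $U_0=1$, and $W=RL$ in each block. Condition (3) holds. Choose $\rho$ in Lemma 2.4 so small that $B(s^*,\rho)\subset C$, and let $S$ be the restriction of $S_1$ to $C$. ∎

The last theorem shows that the phenomenon is not peculiar to Korpelevich's formula.

**Definition 3.5.** An *explicit one-step method* on $\mathbb R^N$ with $p$ evaluations has the form
$$y_1=x,\quad a_j=Ay_j,\quad y_{j+1}=x+\varphi_j(a_1,\dots,a_j)\ \ (j<p),\quad E_Ax=x+\varphi_p(a_1,\dots,a_p).$$
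We require $\varphi_j(Qa_1,\dots,Qa_j)=Q\varphi_j(a_1,\dots,a_j)$ for all $j$ and all orthogonal $Q$.

The method is *regular* if there are a strongly monotone $A_0$ with Lipschitz constant less than $k$, and a point $x^*$, for which:

- the evaluation points $y_1,\dots,y_p$ are distinct;
- $E_{A_0}x^*\ne x^*$;
- each $\varphi_j$ is $C^1$ near the corresponding values $(a_1,\dots,a_j)$.

The extragradient step is regular. So is the hyperplane step $x-\langle Ay,x-y\rangle Ay/\|Ay\|^2$ with $y=x-\lambda Ax$ (compare [17]). So is any explicit Runge–Kutta step that moves some point, and has distinct stages there, for $A_0=k_0I$ with some $k_0\in(0,k)$. Methods that carry memory from one iteration to the next are not covered.

**Theorem 3.6.** *Consider a regular explicit one-step method on $\mathbb R^N$ with $p$ evaluations. Let $0<\alpha<1$ and $f\in\mathcal E_d$, where $N\ge p+d$. Then there are a strongly monotone $k$-Lipschitz mapping $A$ and a contraction $S$ on $\mathbb R^N$ such that $(\alpha I+(1-\alpha)S)E_A$ realizes $f$.*

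*Proof.* Take $A_0$ and $x^*$ as in Definition 3.5, and write $a=(a_1,\dots,a_p)$. Choose a $d$-dimensional subspace $V$ orthogonal to all the $a_j$, and let $V'=V^\perp$.

Every orthogonal mapping that is the identity on $V'$ fixes the $a_j$. It therefore fixes $g=\varphi_p(a)\ne0$, and it commutes with each partial derivative $D_j=\partial_{a_j}\varphi_p(a)$. Hence $g\in V'$, and $D_j$ acts on $V$ as a real scalar $b_j$.

Take a unit vector $v\in V$ and the skew mapping $Zx=\langle x,g\rangle v-\langle x,v\rangle g$. Differentiating $\varphi_p(e^{sZ}a)=e^{sZ}g$ at $s=0$ gives
$$\sum_jb_j\langle a_j,g\rangle=\|g\|^2.$$
So $b_j\ne0$ for some $j$, which we now fix.

Let $J$ be multiplication by $i$ on $V$, and zero on $V'$. Choose $\beta\in(0,k)$ so small that $\zeta=1+i\beta b_j$ satisfies $1<|\zeta|<1/\alpha$. For small $\eta>0$, Lemma 2.2 gives a strongly monotone $k$-Lipschitz mapping $A$ that agrees with $A_0$ at every $y_l$ and is affine near each of these points. We can prescribe its linear part to be $\eta I+\beta J$ near $y_j$, and $\eta I$ near every other $y_l$. (Assigning separate derivatives to separate stages is a device from Runge–Kutta stability theory [2].)

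The mapping $E_A$ is $C^1$ near $x^*$. By the chain rule, its derivative $L_\eta$ at $x^*$ is a polynomial in $\eta$, with
$$L_0=I+\beta D_jJ=I+\beta b_jJ.$$
Thus $L_0$ acts as $\zeta$ on $V$ and as the identity on $V'$.

Let $W$ act as $\zeta/|\zeta|$ on $V$ and as $\alpha$ on $V'$. Then
$$\|WL_0^{-1}-\alpha I\|=1/|\zeta|-\alpha<1-\alpha.$$
For small $\eta$, therefore, $L_\eta$ is invertible and satisfies (3). Lemma 2.4 completes the proof, with $S=S_1$. ∎

## 4. APPLICATIONS

For a generic nonexpansive self-mapping of a bounded closed convex set, all orbits converge [6]. The method (1) behaves differently.

**Theorem 4.1.** *Let $d\geq2$ be even and $\mu/k<\Theta(\sigma)$; for $\mu=0$ this allows every $\lambda\in(0,1/k)$. There is an open dense subset of $\mathcal P_d$ on which (1) diverges, with $\|x_{n+1}-x_n\|\not\to0$, for a nonempty open set of starting points.*

*Proof.* Consider the pairs that admit an integer $q$ and a compact set $P$ with nonempty interior such that
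$$G^q(P)\subset\operatorname{int}P,\qquad G(P)\cap P=\emptyset.\tag{8}$$
The iterates of $G$ depend continuously on $(A,S)$, uniformly on compact sets, so these pairs form an open set. This set is dense by Theorem 3.3(ii) with $f(\xi)=\xi/2$. For $x_0\in P$ we have $\|x_{nq+1}-x_{nq}\|\ge\operatorname{dist}(P,G(P))>0$ for all $n$. ∎

One may also choose $f\in\mathcal E_2$ with a Plykin attractor [14]. Under the same condition on $\sigma$, a dense set of planar problems then has a hyperbolic strange attractor, which attracts an open set of starting points.

In Theorem 3.4 the mapping $S$ depends on the parameters. In infinite dimension, one problem defeats all of them.

**Theorem 4.2.** *Let $0<\mu<k$ and let $C$ be the nonnegative cone of $\ell^2$. There are a self-adjoint linear $A$ of class $(\mu,k)$ and a nonexpansive $S:C\to C$ with $F(S)\ne\emptyset$ that have the following property. For every $\lambda\in(0,1/k)$ and every $\alpha\in(0,1)$, the sequence (1) fails to converge weakly for all $x_0$ in a nonempty relatively open subset of $C$.*

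*Proof.* For each $(\lambda,\alpha)$, apply Theorem 3.4(ii) with $d=2$ and $f(\xi)=\xi/2$. We obtain a contraction of $\mathbb R^4_+$ with bounded range for which (8) holds. Condition (8) persists for nearby parameters. Countably many such parameter neighborhoods cover $(0,1/k)\times(0,1)$; let $S_1,S_2,\dots$ be the corresponding contractions.

Since the matrix is linear and $\mathbb R^4_+$ is a cone, replacing $S_j$ by $sS_j(\cdot/s)$ merely rescales the dynamics. So we may assume $\|S_jx\|\le2^{-j}$ for all $x$. Let $A$ and $S$ be the direct sums. The fixed points of the $S_j$ form a fixed point of $S$ in $\ell^2$.

The four-dimensional blocks evolve independently. For any parameters, one of them satisfies (8). If that block of $x_0$ lies in the corresponding set $P$, then $\{x_n\}$ has no weak limit. ∎

The resolvent scheme of [3, Theorem 4.2] has the same threshold.

**Theorem 4.3.** *Let $0<\alpha<1$ and $r>0$. Consider (1) with $C=H$ and $S=(I+rB)^{-1}$, where $A$ is of class $(\mu,k)$ and $B$ is maximal monotone. If $\mu/k\ge\Theta(\sigma)$, the method always converges strongly. Otherwise, every $f\in\mathcal E_d$ is realized on $\mathbb R^d$ by some $A$ and $B$, each having exactly one zero.*

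*Proof.* The formula $R=2(I+rB)^{-1}-I$ gives a bijection between maximal monotone operators and nonexpansive mappings of $H$, and $F(R)=B^{-1}0$; see [1]. Since $T=\frac{1+\alpha}2I+\frac{1-\alpha}2R$, Theorem 3.3 applies with $\kappa=0$. ∎

**Remark.** The failure comes from alternating a complete extragradient step with the Mann step. For the problem in Theorem 3.4(ii) with $\mu>0$, the simpler forward step $P_C(I-\lambda A)$ of Takahashi and Toyoda [18] is a contraction, and so is its composition with $T$.

In general, one can apply Korpelevich's method to the single monotone Lipschitz mapping $A+I-S$. With an admissible step size, it converges weakly whenever $\Omega(A+I-S,C)\ne\emptyset$. This set contains $F(S)\cap\Omega(A,C)$, and equals it whenever the latter contains a point $u$. Indeed, for $v\in\Omega(A+I-S,C)$,
$$0\ge\langle Av+v-Sv,\,v-u\rangle\ge\tfrac{1-\kappa}2\|v-Sv\|^2,$$
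so $v\in F(S)$ and then $v\in\Omega(A,C)$.
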